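\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\imb}{\operatorname{imbalance}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\meff}{m_{\mathrm{eff}}}

\title{\Large Design-Conditional Minimax Rates for Subset Balancing Weights\\ in Clustered Observational Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treatment is given to whole clusters, subset weights reweight both arms to trade covariate imbalance against a random effects variance. We determine how favorable this trade can be. We consider $m$ clusters of $N$ units under strict overlap, $d$ cluster-level and $p$ unit-level covariates with densities bounded above and below, and outcome models of H\"older smoothness $1<s\le2$. For every $N$, we find the largest effective number of clusters compatible with a given worst-case imbalance, whenever that number is large. We deduce the minimax rate, conditional on the design, for Gaussian errors with a fixed positive intra-class correlation. Our bounds match up to constants, or up to logarithms if $s=2$ and $\min(d,p)=1$. Non-negative subset weights attain the rate, and no estimator of any weighted average effect improves on it. When $s\le d/2$, the exponent is a piecewise linear function of $\log N/\log m$ with $d+2$ pieces. Inside $d$ of these pieces the rate is polynomially slower than both the rate for independent units and the limit set by the cluster-level covariates. There, weights that ignore the intra-class correlation lose a further polynomial factor under every non-random choice of penalty.
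\end{abstract}

\section{Introduction}

Many interventions reach individuals through the school or hospital to which they belong. If these groups are not randomized, the result is a clustered observational study (COS). Confounding can then arise at two levels. Treated and control clusters may differ in their own characteristics, and they may attract different kinds of units (Ye et al., 2022). The two levels also carry different amounts of information. Sampling more units from a cluster supplies new values of the unit-level covariates, but the cluster-level covariates and the cluster's random effect stay the same.

Ben-Michael, Page and Keele (2023), hereafter BPK, develop balancing weights for this setting. Their weights minimize the squared worst-case imbalance over a model class plus a variance penalty that depends on the intra-class correlation (ICC). Balance is hard to achieve when clusters are few and covariates are many. For this case they propose \emph{subset weights}, which also reweight the treated units and so search for a maximally overlapping set. Their asymptotic theory concerns the effect on the treated and takes negligible imbalance as a hypothesis. It leaves open how large the overlapping set is, how it grows with the cluster size, and whether some other procedure could be more accurate.

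In this article, we answer these questions for outcome models with a H\"older continuous gradient, regular random covariates and clusters of equal size. Like BPK, we measure error conditionally on the design. First, we find the order of the largest effective number of clusters that weights can retain at a given imbalance. Second, for a fixed positive ICC, we prove a lower bound on the mean square error of every estimator and show that non-negative subset weights attain it. Third, we show that both the change of estimand and the cluster term in the penalty can be necessary to reach this rate.

One might expect the rate to be the slower of two benchmarks: the rate for independent units and the limit imposed by the cluster-level covariates. This is false in general. The most numerous good matches between units concentrate in a small number of clusters, whose random effects then dominate the error. The matches that reach more clusters are rarer, and the best compromise uses up to $d$ additional spatial scales. For example, take four cluster-level covariates, two unit-level covariates and a Lipschitz gradient. The benchmarks suggest that root-$m$ estimation needs clusters of size $m^{1/3}$. The true threshold is $m^{8/19}$, and weights that ignore the ICC fail at every size $m^\nu$ with $\nu<1/2$.

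Section~\ref{sec:design} describes the design. Section~\ref{sec:main} reviews related work and states the main bounds, and Section~\ref{sec:ext} treats restricted weights and inference. Section~\ref{sec:example} works through the example, and Section~\ref{sec:conc} concludes. Proofs are in the Supplement.

\section{The COS Design}\label{sec:design}

\subsection{Notation}

There are $m$ clusters of $N$ units each, and $n=mN$. Cluster $\ell$ has treatment $A_\ell\in\{0,1\}$ and covariates $W_\ell\in[0,1]^d$. Unit $i$ belongs to cluster $J_i$ and has covariates $X_i\in[0,1]^p$, where $d,p\ge1$. We write $Z_i=(W_{J_i},X_i)$ and $D=d+p$. The \emph{design} consists of all treatments and covariates. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the fixed parameters of a statement, and never on $m$ or $N$.

\subsection{Estimand and Assumptions}

\begin{assumption}\label{a:design}
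The clusters are independent. For some $\kappa>0$, each $(A_\ell,W_\ell)$ has a density in $[\kappa,1/\kappa]$ on $\{0,1\}\times[0,1]^d$. Given the rest of the design, each $X_i$ has a density in $[\kappa,1/\kappa]$ on $[0,1]^p$.
\end{assumption}

Thus overlap is strict, and the mix of units in a cluster may depend on its treatment, as in the Cluster-Unit Design of BPK.

\begin{assumption}\label{a:outcome}
The outcomes are $Y_i=f(Z_i)+A_{J_i}\tau(Z_i)+\delta_{J_i}+e_i$. The variables $\delta_\ell\sim\mathcal N(0,\sigma^2\rho)$ and $e_i\sim\mathcal N(0,\sigma^2(1-\rho))$ are independent of each other and of the design, with $\sigma>0$ and $\rho\in(0,1]$ fixed. For a fixed $\alpha\in(0,1]$ with $\alpha<\min(d,p)$,
\[
f\in\mathcal M\equiv\{f\in C^1(\R^D):|\nabla f(z)-\nabla f(z')|\le|z-z'|^\alpha\text{ for all }z,z'\}.
\]
\end{assumption}

We set $s=1+\alpha$. The class allows arbitrary smooth interactions between the two levels. The condition $\alpha<\min(d,p)$ excludes only the case $s=2$, $\min(d,p)=1$, to which we return in Section~\ref{sec:boundary}.

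A \emph{weight vector} $\gamma\in\R^n$ depends only on the design and sums to one in each arm. Its cluster totals are $\Gamma_\ell=\sum_{J_i=\ell}\gamma_i$. Its imbalance and its effective number of clusters are
\[
\imb(\gamma)=\sup_{f\in\mathcal M}\Big|\sum_i(2A_{J_i}-1)\gamma_if(Z_i)\Big|,\qquad \meff(\gamma)=\Big(\sum_\ell\Gamma_\ell^2\Big)^{-1}.
\]
The estimator $\hat\tau(\gamma)=\sum_i(2A_{J_i}-1)\gamma_iY_i$ targets the weighted effect $\sum_iA_{J_i}\gamma_i\tau(Z_i)$. Its worst-case mean square error given the design is
\[
\MSE(\gamma)=\imb(\gamma)^2+\sigma^2\Big[(1-\rho)\sum_i\gamma_i^2+\rho\sum_\ell\Gamma_\ell^2\Big].
\]
For a penalty $\lambda>0$ and a working ICC $\tilde\rho\in[0,1]$, the subset weights are any weight vector $\hat\gamma$ that solves
\begin{equation}\label{eq:subset}
\min_{\gamma\ge0}\ \imb(\gamma)^2+\lambda\Big[(1-\tilde\rho)\sum_i\gamma_i^2+\tilde\rho\sum_\ell\Gamma_\ell^2\Big].
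\end{equation}
BPK define the imbalance for a general model class and implement the program for a Hilbert ball. Equation~\eqref{eq:subset} is their program for the class $\mathcal M$.

We compare it with the minimax risk over all functions of the data,
\[
\MSE^*=\inf_{\hat\tau}\ \sup_{f\in\mathcal M,\ \tau\text{ constant}}\E[(\hat\tau-\tau)^2\mid\text{design}].
\]
Under a constant effect, all weighted average effects coincide. A lower bound on $\MSE^*$ therefore applies to every such estimand, including one selected after seeing the outcomes.

\section{The Limits of Subset Weights in the COS Design}\label{sec:main}

Choosing the estimand for precision goes back to Crump et al.\ (2006) and Li et al.\ (2018), and Kallus and Santacatterina (2022) make this choice by minimizing a worst-case conditional error. King et al.\ (2017) compute the frontier between balance and sample size for a given data set. The design-conditional minimax criterion follows Donoho (1994) and Armstrong and Koles\'ar (2021). That theory characterizes optimal weights through a convex program for each design. Our task is to evaluate such a program on a random design with two levels.

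The closest rate calculations concern independent observations. Close pairs of random design points are exploited by Robins et al.\ (2008) and Gao and Han (2020). For smoothness above one, Aronow and Lopatto (2026) identify the minimax exponent for variance estimation under a rough design density. They correct a close pair with a polynomial fitted at one coarser scale, and report a similar construction by E.~Dobriban. Hou and Li (2026) use two scales for conditional treatment effects. These two papers study unconditional risk. We borrow the idea of a corrected pair, and we regard the two benchmark exponents below as natural analogues of their results. Our contribution is the transition between the benchmarks, which requires several scales and a lower bound that counts clusters and units together.

\subsection{The size of the maximally overlapping set}

Define
\[
\eta=m^{-1/d},\qquad h=\max(n^{-1/D},\eta),\qquad k=h/\eta,\qquad\bar n=h^{-D}.
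\]
Here $\eta$ is the typical spacing of the clusters, and $h$ is the resolution at which the units fill $[0,1]^D$. We have $\bar n=n$ if $N\le m^{p/d}$, and $k=1$ otherwise. For an imbalance level $b>0$, set
\[
P(b)=m^{s+1}b^d,\qquad Q(b)=\bar n^{\,s+1}b^D.
\]
Next, define the constants
\[
c_1=1,\qquad c_{j+1}=c_j\Big(1+\frac{d}{\alpha(d-j)}\Big)\quad(1\le j<d),\qquad\omega_j=\frac{D-\alpha}{\alpha d}\sum_{a=1}^jc_a\quad(0\le j\le d),
\]
and the functions
\begin{equation}\label{eq:M}
M_j(b)=\left(\frac{P(b)^{\omega_j}\,Q(b)}{k^{j(D-\alpha)}}\right)^{1/(1+\omega_j)},\qquad M(b)=\min\{m,P(b),M_0(b),\dots,M_d(b)\}.
\end{equation}
Note that $\omega_0=0$, so $M_0=Q$.

\begin{theorem}\label{thm:frontier}
Under Assumptions~\ref{a:design} and~\ref{a:outcome}, for every $\zeta>0$ there is a constant $C$ with the following property. For all $m$, $N$ and $b$ with $M(b)\ge C$, with probability at least $1-\zeta$:
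\begin{enumerate}
\item[(a)] every weight vector with $\imb(\gamma)\le b$, whatever its signs, has $\meff(\gamma)\le CM(b)$;
\item[(b)] some non-negative weight vector has $\imb(\gamma)\le b$ and $\meff(\gamma)\ge M(b)/C$.
\end{enumerate}
\end{theorem}

The frontier does not involve any hyperparameter, and allowing negative weights moves it by at most a constant factor.

\subsection{The minimax rate}

Let $\varepsilon=\varepsilon_{m,N}$ be the unique solution of $\varepsilon^2M(\varepsilon)=1$.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{a:design} and~\ref{a:outcome}, fix $\lambda>0$, $\tilde\rho\in(0,1]$ and $\zeta>0$. There is a constant $C$ such that, for all $m\ge C$ and all $N$, with probability at least $1-\zeta$,
\[
\varepsilon^2/C\le\MSE^*\le\MSE(\hat\gamma)\le C\varepsilon^2.
\]
\end{theorem}

In particular, bias correction with an outcome model cannot improve the worst-case rate of the subset weights. To make the rate explicit, write $N=m^\nu$. Solving $b^2M_j(b)=1$ shows that, for $0\le\nu\le p/d$, we have $\varepsilon=m^{-\beta(\nu)}$ with
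\begin{equation}\label{eq:beta}
\begin{aligned}
\beta(\nu)&=\min\Big\{\frac12,\ \frac{s+1}{d+2},\ \beta_0(\nu),\dots,\beta_d(\nu)\Big\},\\
\beta_j(\nu)&=\frac{(s+1)(1+\nu+\omega_j)-j(D-\alpha)(p-d\nu)/(dD)}{D+2+\omega_j(d+2)}.
\end{aligned}
\end{equation}
For $\nu\ge p/d$ the exponent is $\min\{1/2,(s+1)/(d+2)\}$.

The term $\beta_0$ corresponds to $n^{-(s+1)/(D+2)}$, the nonparametric benchmark for $n$ independent units. The term $(s+1)/(d+2)$ is the benchmark for $m$ clusters with cluster-level covariates only. The other $d$ terms come from the interaction of the levels, and none of them can be dropped in general.

\begin{corollary}\label{cor:pieces}
If $s\le d/2$, each of the $d+2$ terms $\beta_0,\dots,\beta_d$ and $(s+1)/(d+2)$ equals $\beta$, and is strictly smaller than the other $d+1$ terms, on a non-empty open interval of $\nu$. For $\beta_0$ this holds from $\nu=0$ up to a first breakpoint $\nu_1\in(0,p/d)$.
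\end{corollary}

\subsection{Why do the intermediate regimes appear?}

The following description is informal. Place a treated unit inside a simplex of $D+1$ controls, very near one vertex, and weight the controls by its barycentric coordinates. This is a local synthetic control of the kind studied by Abadie and L'Hour (2021). Suppose that the edges at that vertex have lengths $r_1\le\dots\le r_D\le h$. To keep the bias below $b$, the treated unit may lie up to about $b/r_j^\alpha$ from the vertex along edge $j$.

Such matches are most numerous when every $r_j$ equals $h$. However, the two clusters that carry most of the weight must then lie within $b/h^\alpha$ of each other, and few pairs of clusters do. A shorter first edge allows more distant pairs, provided that a third cluster lies in nearly the right direction. If clusters are too sparse to supply one, a short second edge can correct the error in direction, and so on. The constants $c_j$ give the longest edges for which the required clusters exist. Each short edge makes suitable units rarer, and in regime $j$ the best compromise shortens exactly $j$ edges. The lower bound shows that no other arrangement does better.

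\section{Extensions and Inference}\label{sec:ext}

\subsection{Restricting the weights}

We next remove, one at a time, the two distinguishing features of Equation~\eqref{eq:subset}: the weights on treated units and the penalty on cluster totals. Let $\bar\varepsilon=(h^{\alpha d}/m^2)^{1/(d+2)}$.

\begin{theorem}\label{thm:restrict}
Under Assumptions~\ref{a:design} and~\ref{a:outcome}, for every $\zeta>0$ there is a constant $C$ such that, for $m\ge C$ and $N\le m^{p/d}$, each of the following holds with probability at least $1-\zeta$.
\begin{enumerate}
\item[(a)] Every weight vector that is uniform on the treated units has $\imb(\gamma)\ge h^s/C$.
\item[(b)] For $\tilde\rho=0$ and any given non-random $\lambda>0$, the solution of Equation~\eqref{eq:subset} has $\MSE(\hat\gamma)\ge\bar\varepsilon^2/C$. Here $\lambda$ may depend on $m$ and $N$, and $C$ does not depend on $\lambda$.
\end{enumerate}
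Moreover, $\bar\varepsilon=m^{-\bar\beta(\nu)}$ with $\bar\beta(\nu)=\{2+\alpha d(1+\nu)/D\}/(d+2)$. If $s\le d/2$, then $\bar\beta(\nu)<\beta(\nu)$ for all $\nu_1<\nu<p/d$.
\end{theorem}

Part (a) limits the weights for the effect on the treated: their imbalance cannot be negligible relative to $m^{-1/2}$ unless $h^s$ is. Part (b) shows that, in the stated range, multiplying a unit-level penalty by a design effect is no substitute for penalizing the cluster totals. By contrast, Theorem~\ref{thm:rate} allows any fixed positive working ICC, even an incorrect one.

\subsection{Confidence intervals}

If $\sigma$ is known, the interval $\hat\tau(\hat\gamma)\pm\{\imb(\hat\gamma)+1.96\,\sigma\,\meff(\hat\gamma)^{-1/2}\}$ covers the weighted effect with conditional probability at least $0.95$. Under the conditions of Theorem~\ref{thm:rate}, its length is $O_p(\varepsilon)$. This order cannot be improved. With probability at least $1-\zeta$ over the design, the proof of that theorem gives two models whose constant effects differ by a multiple of $\varepsilon$ and whose outcome laws are within $1/2$ in total variation. Under either model, any interval with uniform conditional coverage $0.95$ contains both effects with probability at least $0.4$.

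\subsection{The boundary case}\label{sec:boundary}

If $s=2$ and $\min(d,p)=1$, then Theorem~\ref{thm:frontier}(b) and the upper bound in Theorem~\ref{thm:rate} are unchanged. Theorem~\ref{thm:frontier}(a) and the lower bound in Theorem~\ref{thm:rate} hold with an extra factor $(\log m)^D$, as we show at the end of the Supplement. The exponent in Equation~\eqref{eq:beta} is therefore still exact. We do not know whether a logarithm is needed.

\section{A Worked Example}\label{sec:example}

Let $d=4$, $p=2$ and $s=2$. Then $(c_1,\dots,c_4)=(1,7/3,7,35)$ and $(\omega_1,\dots,\omega_4)=(5/4,25/6,155/12,170/3)$. Table~\ref{tab:example} evaluates Equation~\eqref{eq:beta}.

\begin{table}[ht]
\centering
\caption{Minimax exponent for $N=m^\nu$ when $d=4$, $p=2$ and $s=2$.}\label{tab:example}
\begin{tabular}{lcc}
\toprule
Range of $\nu$ & Binding term & $\beta(\nu)$\\
\midrule
$[0,\ 5/19]$ & $\beta_0$ & $3(1+\nu)/8$\\
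$[5/19,\ 22/65]$ & $\beta_1$ & $(38+23\nu)/93$\\
$[22/65,\ 11/29]$ & $\beta_2$ & $(44+14\nu)/99$\\
$[11/29,\ 74/183]$ & $\beta_3$ & $(81+11\nu)/171$\\
$[74/183,\ 8/19]$ & $\beta_4$ & $(514+19\nu)/1044$\\
$[8/19,\ \infty)$ & cluster level & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

Both benchmarks permit root-$m$ estimation once $\nu\ge1/3$. Nevertheless, no estimator achieves it for $\nu<8/19$, and the subset weights achieve it for $\nu\ge8/19$. For $\nu<1/2$, Theorem~\ref{thm:restrict} bounds the exponent by $(1+\nu)/3$ when the treated units are not reweighted, and by $(4+\nu)/9$ when the ICC is ignored. Both bounds are below $1/2$.

\section{Conclusion}\label{sec:conc}

We determined the order of the maximally overlapping set in a COS design, and the resulting design-conditional minimax rate, for smoothness $1<s\le2$. The subset weights of BPK attain this rate. It can have $d$ regimes that neither level of the data would produce alone.

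Several questions remain. For $s>2$, configurations near curves and surfaces become relevant, and we do not know the frontier. We have assumed equal cluster sizes and an ICC that does not shrink with $m$. Finally, our least favorable function depends on the realized design, as does the worst case in the balancing objective. We make no claim about the smaller minimax risk obtained when $f$ is fixed before the covariates are drawn.

\section*{Bibliography \& References Cited}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Abadie, A. and J. L'Hour (2021). A penalized synthetic control estimator for disaggregated data. \emph{Journal of the American Statistical Association} 116, 1817--1834.

Armstrong, T. B. and M. Koles\'ar (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89, 1141--1177.

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

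Ben-Michael, E., L. Page, and L. Keele (2023). Approximate balancing weights for clustered observational study designs. arXiv:2301.05275.

Crump, R. K., V. J. Hotz, G. W. Imbens, and O. A. Mitnik (2006). Moving the goalposts: Addressing limited overlap in estimation of average treatment effects by changing the estimand. Working paper.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.

Gao, Z. and Y. Han (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. \emph{Advances in Neural Information Processing Systems} 33.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.

Janson, S., T. \L uczak, and A. Ruci\'nski (2000). \emph{Random Graphs}. Wiley.

Kallus, N. and M. Santacatterina (2022). Optimal weighting for estimating generalized average treatment effects. \emph{Journal of Causal Inference} 10.

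King, G., C. Lucas, and R. A. Nielsen (2017). The balance-sample size frontier in matching methods for causal inference. \emph{American Journal of Political Science} 61, 473--489.

Li, F., K. L. Morgan, and A. M. Zaslavsky (2018). Balancing covariates via propensity score weighting. \emph{Journal of the American Statistical Association} 113, 390--400.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics} 5, 595--620.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Ye, T., T. Westling, L. Page, and L. Keele (2022). Nonparametric identification of causal effects in clustered observational studies with differential selection. Manuscript.

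\endgroup

\clearpage
\noindent{\bfseries\large Supplement}

\section{Proofs and derivations}

Hidden constants do not depend on $b$ or on the parameter $\xi$ below. We often use that $M$ is non-decreasing and that $M(tb)\le t^DM(b)$ for $t\ge1$. By Assumption~\ref{a:design}, any bounded number of the variables $(A_\ell,W_\ell)$ and $X_i$ have a joint density bounded above and below. We write $v^w$ for the first $d$ coordinates of $v\in\R^D$.

\subsection{The scales}

For $\xi\in[1,k]$, let $r_j=\min(h,\eta\xi^{c_j})$ for $j\le d$, and let $r_j=h$ for $d<j\le D$. Then $\eta\le r_1\le\dots\le r_D\le h$, so $mr_j^d\ge1$. Define
\[
F(\xi)=m^2(b/r_1^\alpha)^d=P(b)\,\xi^{-\alpha d},\qquad G(\xi)=Q(b)\prod_{j=1}^D(r_j/h)^{D-\alpha}.
\]
The first quantity will count clusters and the second will count units.

\begin{lemma}\label{lem:scales}
(i) We have $M(b)=\min\{m,\max_\xi\min(F(\xi),G(\xi))\}$. If $M(b)<\min\{m,P(b)\}$, then $M(b)=G(\xi)$ for some $\xi$ such that $\xi=k$ or $F(\xi)=G(\xi)$. If $b\ge h^s$, then $M(b)=m$.

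(ii) For $1\le j\le d$, let $T_j=r_j^{-\alpha(d-j+1)}\prod_{a<j}(mr_a^{d-\alpha})$. Then $m^2b^dT_j\ge F(\xi)$, with equality if $r_j<h$.
\end{lemma}

\begin{proof}
(i) Since $\xi^{c_j}$ is non-decreasing in $j$, we have $G=\min_{0\le j\le d}G_j$, where $G_j(\xi)=Q(b)k^{-j(D-\alpha)}\xi^{\alpha d\omega_j}$. For every $\xi$,
\begin{equation}\label{eq:geo}
M_j(b)^{1+\omega_j}=F(\xi)^{\omega_j}G_j(\xi).
\end{equation}
Hence $\min(F,G)\le\min(P,M_0,\dots,M_d)$. Equality is attained in each of three cases. If $F(1)\le G(1)$, then $\xi=1$ gives the value $P$. If $F(k)\ge G(k)$, then $\xi=k$ gives $Q=M_0$. Otherwise $F=G=G_j$ for some $\xi$ and $j$, and Equation~\eqref{eq:geo} gives the value $M_j$. Finally, if $b\ge h^s$, then $F(k)\ge m^2h^d\ge m$ and $G(k)\ge\bar n\ge m$.

(ii) Equality holds for $j=1$, and $T_{j+1}/T_j=mr_j^d(r_j/r_{j+1})^{\alpha(d-j)}$. By the recursion for $c_j$, this ratio equals one if $r_j=\eta\xi^{c_j}$ and $r_{j+1}=\eta\xi^{c_{j+1}}$. Truncating $r_{j+1}$ at $h$ can only increase it. If $r_j=h$, the ratio is $mh^d\ge1$.
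\end{proof}

It follows that $\varepsilon\le\max(h^s,m^{-1/2})$. Since $h\le m^{-1/D}$, the quantity $M(\varepsilon)=\varepsilon^{-2}$ grows at least as a power of $m$, uniformly in $N$.

\subsection{A function that separates most clusters}

Fix $b\le h^s$. Relative to a unit $i$, call a unit \emph{own} if it belongs to cluster $J_i$ and \emph{foreign} otherwise. We say that $i$ is \emph{$b$-separable} if there are a radius $R_i\in[b^{1/s},h]$ and a vector $g_i$ with $|g_i|\le R_i^\alpha$ for which two conditions hold. First, within the open ball of radius $R_i$ about $Z_i$, the affine function $\varphi_i(z)=b+g_i\cdot(z-Z_i)$ equals $b$ at all own units and $0$ at all foreign units. Second, the ball is of one of two types:
\begin{enumerate}
\item[(I)] $R_i=b^{1/s}$ and the ball contains no foreign unit;
\item[(II)] the ball contains at most $D+1$ units.
\end{enumerate}
A unit that is not $b$-separable is \emph{$b$-tied}.

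\begin{lemma}\label{lem:glue}
There is a constant $C_0\ge1$ with the following property. For any set $U$ of $b$-separable units, there is an $f$ with $f/C_0\in\mathcal M$ that equals $b$ on $U$, equals $0$ at all units of clusters that do not meet $U$, and lies in $[0,b]$ at every unit.
\end{lemma}

\begin{proof}
Fix a ball, a vector and a type for each unit of $U$. Keep all units of type II. In each cluster, keep a maximal set of type I units at mutual distances at least $b^{1/s}/2$.

We first show that any point $z$ lies in a bounded number of kept balls. Type I units of different clusters are at least $b^{1/s}$ apart, so a volume comparison handles type I. For type II we use the cone argument of Stone (1977). Cover $\R^D$ by a bounded number of cones with apex $z$ and angular diameter below $\pi/3$. Among the centers in one cone whose balls contain $z$, let $Z_i$ be farthest from $z$. All the others lie within $|Z_i-z|<R_i$ of $Z_i$. The cone therefore holds at most $D+1$ such centers.

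Let $\chi:\R^D\to[0,1]$ be smooth, with $\chi(z)=1$ for $|z|\le1/2$ and $\chi(z)=0$ for $|z|\ge3/4$. Put $\chi_i(z)=\chi((z-Z_i)/R_i)$. Order the kept units of each cluster by decreasing radius, and set
\[
\theta_i=\chi_i\prod_{i'\text{ before }i,\ J_{i'}=J_i}(1-\chi_{i'}),\qquad f=\sum_{i\text{ kept}}\theta_i\varphi_i.
\]
Near any point, only a bounded number of factors of $\theta_i$ differ from one, and they have radius at least $R_i$. Thus $|\nabla^a\theta_i|\lesssim R_i^{-a}$ for $a\le2$. On the ball of unit $i$ we have $|\varphi_i|\le2R_i^s$ and $|\nabla\varphi_i|\le R_i^\alpha$. The gradient of $\theta_i\varphi_i$ therefore changes between $z$ and $z'$ by at most a constant times
\[
\min(R_i^\alpha,R_i^{\alpha-1}|z-z'|)\le|z-z'|^\alpha.
\]
A bounded number of terms contribute at $z$ or $z'$, so $f/C_0\in\mathcal M$ for a constant $C_0$. At any unit of cluster $\ell$, the function $f$ equals $b\{1-\prod(1-\chi_i)\}$, with the product over the kept units of that cluster. This gives the stated values.
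\end{proof}

The next lemma is the main step of the lower bound. It charges each tied unit either to a rare configuration of clusters or to a rare configuration of units.

\begin{lemma}\label{lem:count}
Let $N\le m^{p/d}$, $b\le h^s$ and $\xi\in[1,k]$. There is a random set of clusters $B_\xi$, empty if $\xi=k$, such that $\E|B_\xi|\lesssim F(\xi)$ and the expected number of $b$-tied units outside these clusters is $\lesssim G(\xi)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the neighbors of a tied unit.} Let $i$ be tied, let $i_0$ be its nearest foreign unit, and put $u=Z_{i_0}-Z_i$. Then $|u|<b^{1/s}$, since otherwise $i$ would be separable of type I with $g_i=0$. List the units other than $i$ and $i_0$ by distance from $Z_i$. Let $i_1,\dots,i_q$ be those at distance less than $h$, stopping at $q=D$. Write $y_j=|Z_{i_j}-Z_i|$ for $j\le q$ and $y_j=h$ for $q<j\le D$. For $j\le q$, put
\[
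v_j=\begin{cases}Z_{i_j}-Z_i&\text{if $i_j$ is own},\\ Z_{i_j}-Z_{i_0}&\text{if $i_j$ is foreign},\end{cases}\qquad V_j=\spn(v_1,\dots,v_j),\qquad V_0=\{0\}.
\]
Because $i_0$ is the nearest foreign unit, $|v_j|\le2y_j$. We claim that
\begin{equation}\label{eq:flag}
\dist(u,V_{j-1})\le b\,y_j^{-\alpha}\qquad\text{for }1\le j\le\min(q+1,D).
\end{equation}
If $y_j\le b^{1/s}$, this follows from $|u|<b^{1/s}$. Otherwise suppose that it fails, and let $u^\perp$ be the component of $u$ orthogonal to $V_{j-1}$. The vector $g=-bu^\perp/|u^\perp|^2$ satisfies $|g|<y_j^\alpha$, $g\cdot u=-b$ and $g\perp V_{j-1}$. The open ball of radius $y_j$ contains no units besides $i,i_0,\dots,i_{j-1}$. Hence $i$ is separable of type II, a contradiction.

We will use the following volume bound, in dimensions $D$ and $d$. For any fixed $v_1,\dots,v_q\in\R^D$ with $q\le D$, linearly independent or not,
\begin{equation}\label{eq:box}
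\operatorname{vol}\{u:\dist(u,V_{j-1})\le\Delta_j\ (j\le q),\ \dist(u,V_q)\le\Delta\}\le2^D\Delta^{D-q}\prod_{j\le q}\Delta_j.
\end{equation}
To see this, choose an orthonormal basis whose first $j$ vectors span a space containing $V_j$, for each $j$. In this basis, coordinate $j$ of $u$ is bounded by $\Delta_j$ for $j\le q$, and by $\Delta$ for $j>q$.

Call an index $j\le q$ \emph{new} if the cluster of $i_j$ contains none of $i,i_0,\dots,i_{j-1}$, and \emph{old} otherwise. For an old index, $v_j^w$ is either zero or equal to $v_a^w$ for a new index $a<j$.

\emph{Step 2: tied units with $y_j\le r_j$ for all $j$.} Here $|v_j|\le2r_j$ for $j\le q$, and $r_j=h$ for $j>q$. We take a union bound over $q$ and over tuples $(i,i_0,\dots,i_q)$, grouped by their pattern of shared clusters. There are boundedly many patterns. For a fixed tuple, use as variables $Z_i$, $u$, the vectors $v_j$ for new $j$, and the last $p$ coordinates of $v_j$ for old $j$. This change of variables has Jacobian one, so their joint density is bounded.

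Integrate over $u$ first. Equations~\eqref{eq:flag} and~\eqref{eq:box} give at most a constant times
\[
b^Dh^{-\alpha(D-q)}\prod_{j\le q}|v_j|^{-\alpha}.
\]
For a new index there are at most $n$ choices of unit, and the integral of $|v_j|^{-\alpha}$ is $\lesssim r_j^{D-\alpha}$. For an old index there are $\lesssim N$ choices. Bounding $|v_j|$ below by the norm of its last $p$ coordinates, and using $p>\alpha$, the integral is $\lesssim r_j^{p-\alpha}$. Since $mr_j^d\ge1$ and $n=h^{-D}$,
\[
Nr_j^{p-\alpha}\le nr_j^{D-\alpha}=h^{-\alpha}(r_j/h)^{D-\alpha}.
\]
There are at most $n^2$ choices of $(i,i_0)$. The expected number of tied units of this kind is thus
\[
\lesssim n^2b^Dh^{-\alpha D}\prod_{j=1}^D(r_j/h)^{D-\alpha}=G(\xi).
\]

\emph{Step 3: the remaining tied units.} Let $B_\xi$ consist of the clusters containing a tied unit with $y_j>r_j$ for some $j$. This set is empty when $\xi=k$. For such a unit, take the first such $j$. Then $r_j<h$, so $j\le d$. Also $y_a\le r_a<h$ for $a<j$, so $q\ge j-1$. Let $H$ be the set of new indices below $j$. Projecting Equation~\eqref{eq:flag} onto the first $d$ coordinates gives
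\begin{gather*}
|v_a^w|\le2r_a,\qquad\dist\big(u^w,\spn\{v_{a'}^w:a'\in H,\ a'<a\}\big)\le2b|v_a^w|^{-\alpha}\qquad(a\in H),\\
\dist\big(u^w,\spn\{v_a^w:a\in H\}\big)\le b\,r_j^{-\alpha}.
\end{gather*}
These conditions involve only the cluster-level covariates of $|H|+2$ distinct clusters, the first of which is $J_i$. Apply Equation~\eqref{eq:box} in $\R^d$, and then integrate over the $v_a^w$. The expected number of such tuples of clusters is at most a constant times
\[
m^2b^dr_j^{-\alpha d}\prod_{a\in H}\big(mr_a^{d-\alpha}r_j^\alpha\big).
\]
For every $a<j$ we have $mr_a^{d-\alpha}r_j^\alpha\ge mr_a^d\ge1$. The display is therefore largest for $H=\{1,\dots,j-1\}$, where it equals $m^2b^dT_j=F(\xi)$ by Lemma~\ref{lem:scales}(ii). Summing over $j$ and $H$ completes the proof.
\end{proof}

Lemmas~\ref{lem:glue} and~\ref{lem:count} also apply to the points $W_1,\dots,W_m$ alone. This is the case $p=0$, $N=1$, $h=\eta$, $\xi=k=1$, in which there are no old indices and $G(1)=P(b)$.

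\begin{proposition}\label{prop:isolate}
If $M(b)\ge1$, there are a set $B$ of treated clusters with $\E|B|\lesssim M(b)$ and a function $f_b\in\mathcal M$, both depending on the design, such that $f_b$ equals $b$ at all treated units outside $B$ and $0$ at all other units.
\end{proposition}

\begin{proof}
Put $b'=C_0b$, so that $M(b')\asymp M(b)$. If $M(b')=m$, take all treated clusters and $f_b=0$.

If $M(b')=P(b')<m$, then $b'<\eta^s$. Apply the two lemmas at level $b'$ to $W_1,\dots,W_m$, with $B$ the tied treated points and $U$ the other treated points. Divide the resulting function by $C_0$ and regard it as a function of $(w,x)$.

If $k=1$, then $Q(b')=P(b')^{D/d}\ge P(b')$, so one of these two cases applies. In the remaining case we therefore have $N<m^{p/d}$ and $b'<h^s$. Let $B$ be the set of treated clusters that contain a $b'$-tied unit. Lemma~\ref{lem:count}, with $\xi$ from Lemma~\ref{lem:scales}(i), gives $\E|B|\lesssim M(b')$. Apply Lemma~\ref{lem:glue} to the treated units outside $B$, and divide by $C_0$.
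\end{proof}

\subsection{Weights that reach the frontier}

\begin{proposition}\label{prop:match}
For every $\zeta>0$ there is a constant $C$ with the following property. Let $\xi\in[1,k]$, $b\le r_1^s$ and $L\equiv\min\{m,F(\xi),G(\xi)\}\ge C$. With probability at least $1-\zeta$, some non-negative weight vector satisfies
\[
\imb(\gamma)\le b,\qquad\sum_\ell\Gamma_\ell^2\le C/L,\qquad\sum_i\gamma_i^2\le C/G(\xi).
\]
\end{proposition}

\begin{proof}
We use only the first $\bar N=\lceil\bar n/m\rceil\le N$ units of each cluster. Note that $m\bar N\asymp h^{-D}$ and $\bar Nh^p\le2$.

\emph{Step 1: matches.} Let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis. A \emph{match} is a tuple of $D+2$ units from distinct clusters, in roles $*,0,1,\dots,D$. The unit in role $*$ is treated, the others are controls, and their covariates satisfy
\begin{gather*}
z_0\in[0,\tfrac12]^D,\qquad v_j\equiv z_j-z_0\in\frac{r_j}{4}\Big(\mathbf e_j+\big[0,\tfrac1{2D}\big]^D\Big),\\
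z_*=z_0+\sum_{j=1}^Dt_jv_j\quad\text{with}\quad t_j\in\frac{b}{4Dr_j^s}\,[1,2].
\end{gather*}
Then $|v_j|\le r_j$ and $\sum_jt_j\le1/2$. Give weight one to role $*$, weight $1-\sum_jt_j$ to role $0$, and weight $t_j$ to role $j$. Affine functions are balanced exactly. By Taylor expansion at $z_0$ and Jensen's inequality, the imbalance is at most
\[
\Big|\sum_jt_jv_j\Big|^s+\sum_jt_j|v_j|^s\le2\sum_jt_jr_j^s\le b.
\]
Let $K$ be the number of matches, and let $\gamma$ be the average of their weight vectors. Then $\imb(\gamma)\le b$ whenever $K>0$.

The matrix with columns $4v_j/r_j$ is within $1/2$ of the identity in operator norm, so all its leading principal minors are $\asymp1$. Let $\Omega$ be the set of covariate values that define a match. It is parametrized one-to-one by $(z_0,v,t)$, with Jacobian $\asymp\prod_jr_j$. Hence $\operatorname{vol}(\Omega)\asymp b^D\prod_jr_j^{D-\alpha}$, and
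\[
\mu\equiv\E K\asymp(m\bar N)^{D+2}\operatorname{vol}(\Omega)\asymp G(\xi).
\]

\emph{Step 2: a density bound.} For a non-empty set $S$ of roles, let $\pi_S$ be the density of $(z_a^w)_{a\in S}$ under the uniform law on $\Omega$. We claim that
\begin{equation}\label{eq:density}
\|\pi_S\|_\infty\lesssim m^{|S|}/\min\{m,F(\xi)\}.
\end{equation}
By the Jacobian bound, we may take $z_0$, the $v_j$ and the $t_j$ to be independent and uniform on their ranges. The common translation $z_0^w$ has bounded density. It is therefore enough to bound the joint density of the differences from one pivot role in $S$. Put $H=S\cap\{1,\dots,D\}$, and note that each $v_j^w$ has density $\lesssim r_j^{-d}\le m$.

Suppose first that $S$ does not contain both $0$ and $*$. Take whichever of them is present as the pivot, or any role of $S$ if neither is. Condition on $t$ and on all $v_j$ except those of the non-pivot roles in $H$. The differences are then an affine image of the remaining $|S|-1$ vectors $v_j^w$. The determinant is $(1-\sum_{j\in H}t_j)^d\ge2^{-d}$ if the pivot is $*$, and one otherwise. Hence $\pi_S\lesssim m^{|S|-1}$.

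Now suppose that $0,*\in S$, and take pivot $0$. The differences are $(v_a^w)_{a\in H}$ and $\sum_at_av_a^w$. If some index in $\{1,\dots,d\}$ is missing from $H$, let $j$ be the first. Condition on everything except $t_1,\dots,t_{j-1}$ and coordinates $j,\dots,d$ of $v_j$. These $d$ variables have joint density $\lesssim r_j^{-(d-j+1)}\prod_{a<j}(r_a^s/b)$. They determine $\sum_at_av_a^w$ through a block triangular affine map with determinant $\asymp t_j^{d-j+1}\prod_{a<j}r_a$. The conditional density of this sum is therefore at most a constant times
\[
b^{-d}r_j^{\alpha(d-j+1)}\prod_{a<j}r_a^\alpha.
\]
If no index is missing, using $t_1,\dots,t_d$ as the free variables gives the same bound with $j=d$. Multiply by the density of $(v_a^w)_{a\in H}$, which is $\lesssim m^{|H|-j+1}\prod_{a<j}r_a^{-d}$. By Lemma~\ref{lem:scales}(ii),
\[
\pi_S\lesssim\frac{m^{|H|}}{b^dT_j}\le\frac{m^{|S|}}{F(\xi)}.
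\]
This proves Equation~\eqref{eq:density}.

\emph{Step 3: overlapping matches.} We use the second moment method, as for subgraph counts (Janson et al., 2000). Let $K_u$ and $K_c$ count the ordered pairs of matches that share a unit and a cluster, respectively, including identical pairs. Condition on the variables of the first match, and fix one of the boundedly many patterns of overlap.

If a unit is shared, every unit of the second match lies within $2h$ of it. In the expected number of second matches, a role in a new cluster contributes a factor $\lesssim m\bar Nh^D\lesssim1$. A new unit in a shared cluster contributes $\lesssim\bar Nh^p\lesssim1$. Hence $\E K_u\lesssim\mu$.

If no unit is shared, let $S$ be the set of roles of the second match that use clusters of the first. By Equation~\eqref{eq:density}, the expected number of second matches is
\[
\lesssim m^{D+2-|S|}\bar N^{D+2}\operatorname{vol}(\Omega)\,\|\pi_S\|_\infty\lesssim\mu/\min\{m,F(\xi)\}.
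\]
Together with $\mu\asymp G(\xi)$, these bounds give $\E K_c\lesssim\mu^2/L$.

Tuples on disjoint sets of clusters are independent, so $\operatorname{Var}(K)\le\E K_c$. By Chebyshev's inequality, $K\ge\mu/2$ except with probability $\lesssim1/L$. Each match gives weight at most one to any unit or cluster. Thus
\[
\sum_\ell\Gamma_\ell^2\le(D+2)K_c/K^2,\qquad\sum_i\gamma_i^2\le(D+2)K_u/K^2,
\]
and Markov's inequality for $K_c$ and $K_u$ completes the proof.
\end{proof}

\subsection{Proofs of the main results}

Each proof below uses Proposition~\ref{prop:match} and Markov's inequality a bounded number of times, at non-random levels. We allot a fixed fraction of $\zeta$ to each use.

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
(a) Apply Proposition~\ref{prop:isolate} at level $2b$. If $\imb(\gamma)\le b$, then testing against $f_{2b}$ gives $2b\,|1-\sum_{\ell\in B}\Gamma_\ell|\le b$. Hence $\sum_{\ell\in B}\Gamma_\ell\ge1/2$. The Cauchy--Schwarz and Markov inequalities give $\meff(\gamma)\le4|B|\lesssim M(b)$.

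(b) Since $M(h^s)=m$, we may assume that $b\le h^s$. Choose $\xi$ to maximize $\min(F,G)$. If $r_1<b^{1/s}$, increase $\xi$ until $r_1=b^{1/s}$. This does not decrease $G$, and it leaves $F=m^2r_1^d\ge m$. In either case Proposition~\ref{prop:match} applies with $L=M(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For non-negative weights, $\sum_i\gamma_i^2\le\sum_\ell\Gamma_\ell^2$. Both $\MSE(\gamma)$ and the objective in Equation~\eqref{eq:subset} are therefore $\asymp\imb(\gamma)^2+1/\meff(\gamma)$. Theorem~\ref{thm:frontier}(b) at level $\varepsilon$ gives the upper bound. The middle inequality holds because $\hat\tau(\hat\gamma)$ is one of the estimators in the definition of $\MSE^*$.

For the lower bound, apply Proposition~\ref{prop:isolate} with $b=c\varepsilon$, where $c\in(0,1]$ is a constant and $m$ is large. Then $|B|\le C'\varepsilon^{-2}$ with the required probability, where $C'$ does not depend on $c$. Compare the models $(\tau,f)=(0,0)$ and $(b,-f_b)$. Their mean outcomes differ by $b$ on the clusters in $B$ and agree elsewhere. The second outcome law thus arises from the first by adding $b$ to $\delta_\ell$ for $\ell\in B$. By Pinsker's inequality for the random effects, the total variation distance satisfies
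\[
\mathrm{TV}\le\frac{b\,|B|^{1/2}}{2\sigma\rho^{1/2}}\le\frac12
\]
when $c$ is small. We finish with Le Cam's two-point argument (Tsybakov, 2009). Under one of the two models, any estimator errs by at least $b/2$ with probability at least $(1-\mathrm{TV})/2$. Hence $\MSE^*\ge b^2/16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pieces}]
Since $s\le d/2$, the term $1/2$ in Equation~\eqref{eq:beta} is redundant. Let $\bar\beta$ be as in Theorem~\ref{thm:restrict}, so that $b=m^{-\bar\beta}$ solves $b^2F(k)=1$. The affine function $\beta_0-\bar\beta$ is negative at $\nu=0$, because
\[
(2D+\alpha d)(D+2)-(s+1)D(d+2)=2p(D-\alpha)>0.
\]
It is positive at $\nu=p/d$, where $\beta_0=(s+1)D/\{d(D+2)\}$ and $\bar\beta=(s+1)/(d+2)$. Let $\nu_1$ be its zero.

For $\nu<\nu_1$ and $b=m^{-\beta_0}$, we have $P\ge F(k)>Q=b^{-2}$. By Equation~\eqref{eq:geo}, $\beta_0$ is then the only minimal term. At $\nu=p/d$, each $\beta_j$ is a weighted mean of $\beta_0$ and $(s+1)/(d+2)$, with positive weight on the former. So $(s+1)/(d+2)$ is the only minimal term near $p/d$.

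For $\nu<p/d$, set $b=m^{-\beta(\nu)}$ and $\xi=k^x$ with $x\in[0,1]$. The function $\log_m(F/G)$ is continuous in $(\nu,x)$ and strictly decreasing in $x$. Let $x(\nu)$ be its zero, taken to be $1$ if the function is always positive and $0$ if it is always negative. Then $x(\nu)$ is continuous, equals $1$ for $\nu<\nu_1$, and equals $0$ near $p/d$. For each $1\le j\le d$, there is therefore an open interval on which $1/c_{j+1}<x(\nu)<1/c_j$, where $c_{d+1}=\infty$. On this interval, $F=G_j$ is strictly smaller than $P$ and than every other $G_{j'}$. By Equation~\eqref{eq:geo}, $\beta_j$ is the only minimal term.

Finally, let $\nu_1<\nu<p/d$. At $b=m^{-\beta_0}$ we have $F(k)<Q=G_1(k)$, so $M_1<Q$ and $\beta_1<\beta_0$. Thus $\nu_1$ is the first breakpoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restrict}]
Apply Lemma~\ref{lem:glue} to the set of separable treated units. For $b\le h^s$ and weights that are non-negative on the treated units, it gives
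\begin{equation}\label{eq:half}
\imb(\gamma)\le\frac{b}{2C_0}\quad\Longrightarrow\quad\text{the $b$-tied treated units have total weight at least }\tfrac12.
\end{equation}
By Lemma~\ref{lem:count} with $\xi=k$, the expected number of $b$-tied units is $\lesssim Q(b)$.

(a) With probability tending to one, at least $\kappa n/2$ units are treated. Since $Q(ch^s)=c^Dn$, fewer than half of them are $ch^s$-tied when $c$ is a small constant. Equation~\eqref{eq:half} gives the claim.

(b) Write $F_k(b)$ for $F(k)$ at level $b$. Then $F_k(b)=(mh^d)^2Q(b)^{d/D}\ge Q(b)^{d/D}$. Define $b_0$ by $Q(b_0)=C_1$. Choose the constant $C_1$ so large that, for large $m$, Theorem~\ref{thm:frontier} applies at all levels $b\ge b_0$ and Proposition~\ref{prop:match} applies with $\xi=k$ at all levels in $[b_0,h^s]$. Let $b$ be the point of this interval nearest to the solution of $b^2Q(b)=\lambda$. Comparing $\hat\gamma$ with the weights of Proposition~\ref{prop:match} gives
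\begin{equation}\label{eq:compare}
\imb(\hat\gamma)^2+\lambda\sum_i\hat\gamma_i^2\lesssim b^2+\lambda/Q(b).
\end{equation}

If $\lambda<b_0^2Q(b_0)$, then $\imb(\hat\gamma)\lesssim b_0$. Theorem~\ref{thm:frontier}(a) gives $\meff(\hat\gamma)\lesssim Q(b_0)\lesssim1$, so $\MSE(\hat\gamma)\gtrsim1\ge\bar\varepsilon^2$.

Otherwise $\lambda\ge b^2Q(b)$, and Equation~\eqref{eq:compare} gives $\sum_i\hat\gamma_i^2\lesssim1/Q(b)$. For a small constant $c$, the number of $cb$-tied units is $\lesssim c^DQ(b)$. By the Cauchy--Schwarz inequality, their total weight is below $1/2$. Equation~\eqref{eq:half} then shows that $\imb(\hat\gamma)\gtrsim b$.

If $b$ is at least a constant multiple of $h^s$, then $\MSE(\hat\gamma)\gtrsim h^{2s}+1/m\ge\bar\varepsilon^2$. The last inequality holds because $\bar\varepsilon^{d+2}\le h^{sd}/m$. We may therefore assume that $b/h^s$ is below a small constant, so that $\lambda=b^2Q(b)$. By Equation~\eqref{eq:compare}, $\imb(\hat\gamma)\le b'/(2C_0)$ for a constant multiple $b'$ of $b$ with $b\le b'\le h^s$.

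Let $C_2$ be a large constant. If $k<C_2$, Theorem~\ref{thm:frontier}(a) gives $\meff(\hat\gamma)\lesssim P(b')\lesssim F_k(b)$. If $k\ge C_2$, apply Lemma~\ref{lem:count} at level $b'$ with $\xi=k/C_2$. The number of tied units outside $B_\xi$ is $\lesssim C_2^{-(D-\alpha)}Q(b)$, so their total weight is at most $1/4$ when $C_2$ is large. By Equation~\eqref{eq:half}, the clusters in $B_\xi$ carry weight at least $1/4$. Again $\meff(\hat\gamma)\le16|B_\xi|\lesssim F_k(b)$. In both cases
\[
\MSE(\hat\gamma)\gtrsim b^2+1/F_k(b)\ge\bar\varepsilon^2,
\]
because $F_k$ is increasing and $\bar\varepsilon^2F_k(\bar\varepsilon)=1$.

For the last claim, let $s\le d/2$, $\nu_1<\nu<p/d$ and $b=\bar\varepsilon$. Then $\bar\beta<\min(1/2,\beta_0)$, so $F(k)=b^{-2}$ is strictly smaller than both $m$ and $G(k)$. Since $k>1$, taking $\xi$ slightly below $k$ shows that $M(b)>b^{-2}$. Hence $\varepsilon<\bar\varepsilon$, that is, $\beta(\nu)>\bar\beta(\nu)$.
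\end{proof}

\begin{proof}[Proof of the claims in Section~\ref{sec:boundary}]
Lemmas~\ref{lem:scales} and~\ref{lem:glue} and Proposition~\ref{prop:match} do not use the condition $\alpha<\min(d,p)$. The integrals over $v_a^w$ in Step 3 of Lemma~\ref{lem:count} occur only when $d\ge2$, so they still converge. In Step 2, including its application to $W_1,\dots,W_m$ alone, we may now have to integrate $|v_j|^{-1}$ over one dimension. Since $|u|<b^{1/2}$, we may replace $|v_j|$ by $\max(|v_j|,b^{1/2})$ in the volume bound. The condition $M(b)\ge1$ forces $b\ge m^{-3}$, so each of at most $D$ such integrals costs a factor $\lesssim\log m$. Proposition~\ref{prop:isolate} then holds with $\E|B|\lesssim(\log m)^DM(b)$. The proofs of Theorems~\ref{thm:frontier} and~\ref{thm:rate} proceed as before, with $b=c\varepsilon(\log m)^{-D/2}$ in the two-point argument.
\end{proof}

\end{document}
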